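\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Online Completion Time in Energy Harvesting Systems:\\ How the Optimal Ratio Depends on the Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter with an unlimited battery must deliver a message of known size while energy and data arrive arbitrarily. The best ratio of online to offline completion time is known to be $2$ for the worst rate function. We study this ratio for each fixed strictly concave, sublinear rate function $r$. If the elasticity $pr'(p)/r(p)$ has limits at zero and at infinity, the optimal ratio is $2$ exactly when one of these limits is $1$. For $r(p)=p^\alpha$, it is $2-(\frac{\ln 2}{2}+o(1))(1-\alpha)\ln^2(1-\alpha)$ as $\alpha\to1$, and $1+\alpha\ln\ln(1/\alpha)+O(\alpha)$ as $\alpha\to0$. On the Gaussian channel the worst case remains $2$, but we give a $2$-competitive algorithm whose ratio is at most $1+(1+o(1))\ln R/(4R)$ when the average offline rate $R$ is large. The constant $1/4$ is optimal among algorithms that deliver every feasible message. The algorithms are deterministic, and the lower bounds allow randomization.
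\end{abstract}

\section{Introduction}
Energy harvesting (EH) lets a wireless node outlive a single battery charge, but the node must choose its rate without knowing how much energy is still to come. A fast transmission wastes energy if the supply stops, and a slow one wastes time if the supply continues.

Power policies are usually judged by throughput or by completion time. An offline policy knows all arrivals in advance, while an online policy knows only the past. For throughput, offline policies are derived in \cite{tutuncuoglu}, and online policies with worst-case guarantees in \cite{vazegarg,gomez}.

This paper concerns completion time, for which the offline optimum was found in \cite{yang}. An online algorithm is $\rho$-competitive if it never needs more than $\rho$ times the offline minimum. On the Gaussian channel, Vaze \cite{vaze} gave a $2$-competitive algorithm and a lower bound of $1.38$. Matching bounds of $2$ were obtained by Satpathi, Nagda and Vaze \cite{satpathi} when the receiver also harvests energy, and by Zheng, Zhou and Niu \cite{zheng} for an EH transmitter alone. The closest work is that of Rezaee, Mirmohseni and Aref \cite{rezaee}. They allow continuous energy and data arrivals and general concave rate functions, and prove that the optimal ratio is again $2$.

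Their result is a worst case over rate functions as well as over arrivals. A transmitter knows its own rate function $r$, so the relevant quantity is the optimal ratio $\rho^*(r)$ for that function. We relate it to the elasticity $\eta(p)=pr'(p)/r(p)$. For strictly concave, sublinear $r$, with arbitrary energy and data arrivals, we prove the following.

i) If $\alpha=\sup\eta<1$, then $\rho^*(r)\le2-0.24(1-\alpha)^2$. If $\eta$ tends to $1$ at zero or at infinity, then $\rho^*(r)=2$. This decides whether $2$ can be beaten whenever $\eta$ has limits at both ends (Theorem~\ref{th:dich}).

ii) For the monomial model $r(p)=p^\alpha$, used in transmission scheduling \cite{lee} and in speed scaling \cite{yds}, we find the leading term of $2-\rho^*$ as $\alpha\to1$ and of $\rho^*-1$ as $\alpha\to0$, including the constants (Theorems~\ref{th:near2} and~\ref{th:near1}). The upper bound for small $\alpha$ holds for every $r$ with $\sup\eta=\alpha$.

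iii) On the Gaussian channel, one algorithm keeps the guarantee $2$ and approaches the ratio $1$ as the offline rate grows. Its excess over $1$ is optimal to first order among algorithms that deliver every feasible message (Theorem~\ref{th:gauss}).

The online transmitter receives no extra energy, bandwidth or prediction. It was observed in \cite{vaze,satpathi} that the ratio can be kept strictly below $2$ on each single input. We know of no earlier result that gives a uniform margin for a class of rate functions, or any of the asymptotic laws above.

\section{System Model and Problem Description}
A transmitter (Tx) with unlimited energy and data buffers sends a message of known size $B_0$. Power $p$ gives rate $r(p)$. Following \cite{rezaee}, $r$ is continuous, increasing, unbounded and strictly concave, with $r(0)=0$. It is differentiable for $p>0$, and $r'(0)$ may be infinite. As in \cite{satpathi}, we also assume that $r$ is sublinear: $r(p)/p\to0$ as $p\to\infty$. Let $c=r^{-1}$. The energy per unit of data at rate $s$ is $w(s)=c(s)/s$, which increases strictly to infinity.

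An input consists of the energy $E(t)$ and the data $B(t)\le B_0$ that arrive in $[0,t]$. Both curves are nondecreasing and right-continuous, and vanish for $t<0$. Thus continuous and discrete arrivals are both covered. A schedule is a measurable rate $u(t)\ge0$, and the offline problem is
\begin{align}
\Toff=\min_{u}\ &T\\
\text{s.t.}\ &\int_0^T u=B_0,\qquad \int_0^t c(u)\le E(t),\qquad \int_0^t u\le B(t)\quad(0\le t\le T).\label{eq:feas}
\end{align}
We consider feasible inputs, those with $\Toff<\infty$. Scaling time, energy and data by a common factor preserves the problem, so we take $B_0=1$ unless stated otherwise.

By Jensen's inequality, energy $x$ carries at most $\Phi(x,t)=t\,r(x/t)$ units of data in time $t$. This function increases in both arguments. Define $\tau(x)$ by $\Phi(x,\tau(x))=1$, or equivalently by $w(1/\tau(x))=x$. Put $\tau(x)=\infty$ if $x\le w(0^+)$.

Let $F(t)$ be the most data that a schedule can deliver by time $t$. The maximum is attained: since $c$ is convex and superlinear, the feasible schedules form a weakly compact subset of $L^1[0,t]$. The function $F$ is continuous, because $0\le F(t+h)-F(t)\le\Phi(E(t+h),h)$. Moreover, $F(t)$ depends only on arrivals up to $t$. Hence an online Tx recognizes the first time at which $F$ reaches a given level, and in particular it recognizes $\Toff$.

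\section{Main Results}
\textbf{Notations:} An online algorithm, possibly randomized, is $\rho$-competitive if its completion time satisfies $\Ex\Ton\le\rho\Toff$ on every feasible input fixed in advance. The infimum of such $\rho$ is $\rho^*(r)$. Our algorithms are deterministic, so the theorems also hold for the deterministic optimum.

For a given input, $v$ denotes an optimal offline schedule, and
\[
T=\Toff,\qquad E_*=E(T),\qquad T_0=\tau(E_*)\le T.
\]
The elasticity $\eta$ is continuous with values in $(0,1)$. Put $\alpha=\sup\eta$ and $\theta=1-\alpha$. If $\alpha<1$, integrating $\eta\le\alpha$ gives, for $k\ge1$,
\begin{equation}\label{eq:scale}
r(kp)\le k^\alpha r(p),\qquad \Phi(x,kt)\ge k^\theta\Phi(x,t),\qquad \tau(x/k)\le k^{\alpha/\theta}\tau(x).
\end{equation}
For $s>0$, let
\[
\lambda_s=c'(s),\qquad y_s=s\lambda_s-c(s)=s\lambda_s\bigl(1-\eta(c(s))\bigr),\qquad \ell_s(u)=c(u)-\lambda_su+y_s .
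\]
The function $\ell_s$ is the gap between $c$ and its tangent at $s$. It is nonnegative, decreases on $[0,s]$ and increases afterwards. A schedule that completes at time $T'$ with energy $x$ satisfies
\begin{equation}\label{eq:id}
\int_0^{T'}\ell_s(u)=x-\lambda_s+y_sT'.
\end{equation}

\textbf{Algorithm 1} has two parameters: a number $\delta\in(0,1/2]$, and a rate plan that sends at most half of the message.

\emph{1. Waiting phase:} Stay silent until the first time $t_0$ with $F(t_0)=1-\delta$.

\emph{2. Transmission phase:} Follow the plan from $t_0$ to $T$. Enough data is present, because $B(t_0)\ge1/2$. We check energy causality for each plan below.

\emph{3. Completion phase:} From $T$ on, send the remaining data at the highest constant rate that the stored energy allows.

\textbf{Algorithm 2} has two parameters: a reserve $K\in[0,\infty]$, and a kernel $k(t,a)\ge0$ with $\int_a^\infty k(t,a)\,dt\le1/2$.

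\emph{1. Transmission phase:} Put $\tilde E=(E-K)^+$ and
\[
U_1(t)=\frac1{\tau\bigl(E(t)-\tilde E(t)/2\bigr)},\qquad P(t)=\int_{[0,t)}k(t,a)\,d\tilde E(a),\qquad U=\max\{U_1,r(P)\}.
\]
Until $T$, serve the data queue with capacity $U$. That is, the data sent by time $t$ is
\begin{equation}\label{eq:queue}
b(t)=\inf_{0\le a\le t}\Bigl\{B(a^-)+\int_a^tU\Bigr\}.
\end{equation}
This curve satisfies $b\le B$ and has rate $u=b'\in[0,U]$.

\emph{2. Completion phase:} As in Algorithm 1.

For both algorithms, $b$ without an argument is the data sent by time $T$, and $D=\Ton-T$ is the length of the completion phase.

Waiting and then sending at the best affordable constant rate comes from \cite{vaze,zheng,rezaee}. Our algorithms differ in that they may exceed this rate before $T$, in anticipation of further energy. Spreading each arrival separately over future time resembles the average rate rule of \cite{yds} and the myopic policy of \cite{gomez}. Formula \eqref{eq:queue} is standard in network calculus \cite{leboudec}.

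We analyze Algorithm 1 first. Its trigger time leaves a margin, as the next lemma shows.

\begin{lemma}\label{lem:tail}
If $\alpha<1$, then $(T-T_0)+(T-t_0)\ge(2^\theta-1)\,\delta\,T_0/\bigl(1-\eta(E_*/T_0)\bigr)$.
\end{lemma}
\begin{proof}
Take $s=1/T_0$, so that $E_*=\lambda_s-y_sT_0$. By \eqref{eq:id}, $\int_0^T\ell_s(v)\le y_s(T-T_0)$. By \eqref{eq:scale} and $\ell_s\ge0$,
\[
c(v)\ge2c(2^{-\alpha}v)\ge2^\theta\lambda_sv-2y_s,
\]
so $\ell_s(v)\ge(2^\theta-1)\lambda_sv-y_s$. The schedule $v$ sends at least $\delta$ in $[t_0,T]$. Integration over this interval gives
\[
y_s(T-T_0)\ge(2^\theta-1)\lambda_s\delta-y_s(T-t_0).
\]
Finally, $\lambda_s/y_s=T_0/(1-\eta(E_*/T_0))$.
\end{proof}

Our first lower bounds compare inputs that share an initial energy arrival, an idea used in \cite{vaze}. The following form also covers randomized algorithms.

\begin{lemma}\label{lem:nec}
Let all data and energy $E_0$ arrive at time $0$. Let the only other energy arrival, possibly of size zero, occur at $t\le\tau(E_0)$. Suppose that a feasible schedule $\bar v$ uses all the energy and completes at time $\bar T$. Then the rate $u$ of any $\rho$-competitive algorithm satisfies, for every $s>0$,
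\[
\Ex\int_0^t\ell_s(u)\le\int_0^{\bar T}\ell_s(\bar v)+(\rho-1)y_s\bar T .
\]
On $[0,t)$, $u$ is the rate that the algorithm uses when there is no second arrival.
\end{lemma}
\begin{proof}
Let $x$ be the total energy. Since $\Ton\ge t$ and $\ell_s\ge0$, \eqref{eq:id} gives $\int_0^t\ell_s(u)\le x-\lambda_s+y_s\Ton$. Take expectations, use $\Ex\Ton\le\rho\bar T$, and apply \eqref{eq:id} to $\bar v$. The last statement follows from causality.
\end{proof}

\begin{theorem}\label{th:dich}
(a) If $\alpha<1$, then $\rho^*(r)\le2-0.24(1-\alpha)^2$.

(b) If $\eta(p)\to1$ as $p\to0$ or as $p\to\infty$, then $\rho^*(r)=2$. This includes every $r$ with $r'(0)<\infty$.

Consequently, if $\eta$ has limits at $0$ and at $\infty$, then $\rho^*(r)=2$ if and only if one of these limits is $1$.
\end{theorem}
\begin{proof}
(a) Run Algorithm 1 with $1-\delta=2^{-\theta}$. The plan has rate $1/(2t_0)$ on $[t_0,2t_0]$ and rate zero afterwards. By \eqref{eq:scale}, $\Phi(E(t_0),2t_0)\ge2^\theta F(t_0)=1$. So the plan costs at most $E(t_0)\le E_*$ per unit of data. It is therefore feasible, and $D\le(1-b)T_0$.

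Put $A=1-T_0/T$, $A'=1-t_0/T$ and $\gamma=(2^\theta-1)(1-2^{-\theta})\le1/2$. Then $b=\min\{T-t_0,t_0\}/(2t_0)\ge A'/2$, and Lemma~\ref{lem:tail} gives $A+A'\ge\gamma(1-A)$. Hence
\[
2-\frac{\Ton}{T}\ge A+\frac{(1-A)A'}2\ge\frac{A+\gamma(1-A)^2}2\ge\frac\gamma2=\cosh(\theta\ln2)-1\ge0.24\,\theta^2 .
\]

(b) With the empty plan, Algorithm 1 completes at $T+T_0\le2T$, which is the bound of \cite{rezaee}. For the converse, fix $\xi\in(0,1/2)$. We will find rates $0<s'<u_0<s$ such that
\begin{equation}\label{eq:three}
w(s')\ge(1-\xi)w(s),\qquad \lambda_su_0-c(u_0)\le\xi y_s,\qquad \xi\,\ell_{s'}(u_0)\ge s\,y_{s'}/s'.
\end{equation}
Given such rates, put $E_0=w(s')$ and $t=(1-\xi)/s$. Apply Lemma~\ref{lem:nec} first with no second arrival and $\bar v=s'$. Apply it again with total energy $w(s)$ and $\bar v=s$, which is feasible because $tc(s)\le E_0$. We obtain
\[
\Ex\int_0^t\ell_{s'}(u)\le(\rho-1)\frac{y_{s'}}{s'},\qquad \Ex\int_0^t\ell_s(u)\le(\rho-1)\frac{y_s}s .
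\]
On the other hand, for every $u\ge0$,
\[
\frac{\ell_s(u)}{y_s}+\xi\,\frac{s'\ell_{s'}(u)}{s\,y_{s'}}\ge1-\xi .
\]
Indeed, by \eqref{eq:three}, the first term suffices for $u\le u_0$ and the second for $u\ge u_0$. Integration over $[0,t]$ gives $(\rho-1)(1+\xi)\ge(1-\xi)^2$. Letting $\xi\to0$ yields $\rho\ge2$. It remains to find the rates.

\emph{Case 1: $w(0^+)>0$.} Choose $s$ with $(1-\xi)w(s)\le w(0^+)$, and let $u_0=\xi y_s/\lambda_s<s$. As $s'\to0$, we have $y_{s'}/s'=\lambda_{s'}-w(s')\to0$, while $\ell_{s'}(u_0)\to u_0(w(u_0)-w(0^+))>0$. So \eqref{eq:three} holds for small $s'$.

\emph{Case 2: $w(0^+)=0$.} Work near an end, $0$ or $\infty$, at which $\eta\to1$. There $w$ tends to $0$ or to $\infty$, and $sw'(s)=y_s/s=o(w(s))$. Choose $\kappa\in(0,1)$ with $\kappa(1+2\ln(1/\kappa))\le\xi$. Arbitrarily near that end, there are rates $s$ with
\begin{equation}\label{eq:good}
w(s)-w(\kappa s)\le2\ln(1/\kappa)\,sw'(s).
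\end{equation}
Otherwise we could integrate the reverse inequality against $ds/s$ over any interval $[s_1,s_2]$ near that end, and get
\[
2\ln(1/\kappa)\bigl(w(s_2)-w(s_1)\bigr)\le\int_{\kappa s_2}^{s_2}w(s)\frac{ds}s\le\ln(1/\kappa)\,w(s_2).
\]
This is false when $w(s_2)>2w(s_1)$.

For $s$ satisfying \eqref{eq:good}, let $u_0=\kappa s$ and define $s'$ by $w(s')=(1-\xi)w(s)$. Then
\[
\lambda_su_0-c(u_0)=\kappa s\bigl(y_s/s+w(s)-w(\kappa s)\bigr)\le\xi y_s .
\]
As $s$ approaches the end, so does $s'$. Thus $w(u_0)=(1-o(1))w(s)$, $\lambda_{s'}=(1-\xi+o(1))w(s)$ and $y_{s'}/s'=o(w(s))$. Eventually $s'<u_0$, and
\[
\ell_{s'}(u_0)\ge u_0\bigl(w(u_0)-\lambda_{s'}\bigr)=\kappa s(\xi-o(1))w(s)
\]
gives the last condition in \eqref{eq:three}.

For the final statement, if both limits are below $1$, then $\alpha<1$ by continuity, and (a) applies.
\end{proof}

For nearly linear monomial rates, a more careful plan is optimal to first order. It sends slowly growing amounts of data on successive time scales, so that the later transmissions make up for the energy wasted by the earlier ones.

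\begin{theorem}\label{th:near2}
Let $r(p)=p^\alpha$, $\theta=1-\alpha$ and $L=\ln(1/\theta)$. As $\alpha\to1$,
\[
\rho^*(r)=2-\frac{\ln2}2\,\theta L^2+O(\theta L\ln L).
\]
\end{theorem}
\begin{proof}
Put $\ep=\theta/\alpha$. Then $c(s)=s^{1+\ep}$ and $\tau(x)=x^{-1/\ep}$. Throughout, $\theta$ is sufficiently small.

\emph{Upper bound.} Set
\[
h=\theta L^3,\qquad X=\tfrac12(L-3\ln L-4)^2,\qquad \delta=1-e^{-\theta X},\qquad \beta(z)=\exp\bigl(-3-\sqrt{2(X-z)}\bigr).
\]
Then $\delta\le h$, and direct calculation gives, for $0\le z\le X$,
\begin{equation}\label{eq:beta}
\beta(z)\ge\beta(0)\ge2h,\qquad \int_{-\infty}^z\beta=\beta(z)\Bigl(\ln\frac1{\beta(z)}-2\Bigr).
\end{equation}
The plan of Algorithm 1 has rate $1/t_0$ until $(1+h)t_0$, then rate $\beta(\ln(t/t_0))/t$ until $e^Xt_0$, and then rate zero.

Multiplying time by $k$ and energy by $k^{-\ep}$ preserves the problem, so assume $t_0=1$. From $E(1)^\alpha\ge F(1)=e^{-\theta X}$ we get $E(1)\ge e^{-\ep X}\ge1/2$ and $T_0\le e^X$. The plan sends at most $h+e^{-3}$ units of data, at rates at most $1$. So it is feasible.

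For $\hat T\in[T_0,e^X]$, let $g$ be $\hat T^\ep$ times the energy spent before $T$. Then $g\le be^{\ep X}\le1/2$. Define
\[
\Gamma=\frac{b-g}\ep=\int_1^Tu\,\frac{1-(u\hat T)^\ep}\ep\,dt .
\]
At least $\hat T^{-\ep}(1-g)$ energy remains at time $T$. Hence
\begin{equation}\label{eq:D}
D\le\hat T(1-b)\Bigl(\frac{1-b}{1-g}\Bigr)^{1/\ep}\le\hat T(1-b)\exp\bigl(2\max\{-\Gamma,0\}\bigr).
\end{equation}

Suppose first that $T\le1+h$, and take $\hat T=T_0$. Then $b=T-1$ and $\Gamma\ge-h^2$, so
\[
2T-\Ton\ge(T-T_0)+T_0(T-1)-O(h^2).
\]
If $T_0\le1-h$, the right side is at least $h-O(h^2)$. Otherwise it is at least $\delta\ln2-O(h^2)$, by Lemma~\ref{lem:tail} and $(2^\theta-1)/\theta\ge\ln2$.

Suppose next that $T>1+h$. Take $\hat T=e^Z=\min\{T,e^X\}$, and put $z_0=\ln(1+h)$. Wherever $u>0$ before $T$, we have $|\ln(u\hat T)|=O(L^2)$. Since $\ep L^4\to0$, this gives $(1-(u\hat T)^\ep)/\ep\ge-\ln(u\hat T)-1$. The first part of the plan contributes $-h(e^{\ep Z}-1)/\ep\ge-2hZ$ to $\Gamma$. Substituting $t=e^z$ in the second part, we get
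\[
\Gamma\ge-2hZ+J(Z),\qquad J(Z)=\int_{z_0}^Z\beta(z)\Bigl(\ln\frac1{\beta(z)}-1-(Z-z)\Bigr)dz .
\]
By \eqref{eq:beta}, $J'(Z)\ge\beta(Z)\ge2h$. Therefore $\Gamma\ge-2hz_0\ge-2h^2$. Since $b\ge h$, \eqref{eq:D} gives $D\le T(1-h+O(h^2))$.

In all cases $\Ton/T\le2-\delta\ln2+O(h^2)$. This proves the upper bound, since $\delta=\theta L^2/2-O(\theta L\ln L)$.

\emph{Lower bound.} Now set $X=L^2/2+4L\ln L$ and $\Delta=\theta X\ln2+2\theta$. Suppose that some algorithm is $(2-\Delta)$-competitive. Let $u$ be its rate when all data and energy $E_0=1$ arrive at time $0$ and nothing follows. For $t=e^z$ and $z\in[-X,0]$, define
\[
m(z)=\Ex\int_0^tu(t')\,dt'\le1,\qquad H(z)=\Ex\int_0^tu(t')\bigl(1-\ln(tu(t'))\bigr)dt'.
\]
Both functions are absolutely continuous, because $\int u^{1+\ep}\le1$.

We first show that $H\ge\theta$. Let $s=t^{-\alpha}$. The schedule $\bar v$ runs at rate $s$ until $t$, which uses energy $1$ and sends $t^\theta$. It then runs at rate $2s$ for time $d=(1-t^\theta)/(2s)$, and the second arrival supplies exactly the energy needed. We have
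\[
\frac{\ell_s(xs)}{y_s}=1-x+x\,\frac{x^\ep-1}\ep\ge1-x(1-\ln x),\qquad \frac{\ell_s(2s)}{y_s}=2\ln2-1+O(\theta).
\]
So Lemma~\ref{lem:nec}, with $\bar T=t+d$, gives
\[
\Ex\int_0^t\frac us\Bigl(1-\ln\frac us\Bigr)\ge\Delta t-d\,(2\ln2+O(\theta)).
\]
Multiply by $s$, and use $s\le1/t$ and $1-t^\theta\le\theta X$. This yields
\[
H(z)\ge\Delta(1-\theta X)-\theta X(\ln2+O(\theta))\ge\theta .
\]

Let $G(x)=x(1-\ln x)$, which is concave. Jensen's inequality gives $H\le G(m)$. Since $G$ increases on $[0,1]$, it follows that $m_0:=m(-X)\ge\theta/L^2$. Almost everywhere,
\[
m'=\Ex[tu(t)],\qquad H'=\Ex\,G(tu(t))-m .
\]
The tangent to $G$ at $m/L$ gives $G(x)\le x\ln(L/m)+m/L$. Consequently,
\begin{equation}\label{eq:ode}
1-\frac1L\le\frac{m'}m\ln\frac Lm-\frac{H'}m .
\end{equation}
Integration by parts, with $H\ge0$ and $m'\ge0$, gives
\[
\int_{-X}^0\frac{H'}m\ge-\frac{H(-X)}{m_0}\ge-1-\ln\frac1{m_0}.
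\]
Integrating \eqref{eq:ode} over $[-X,0]$, we find
\[
\Bigl(1-\frac1L\Bigr)X\le\frac12\ln^2\frac L{m_0}+1+\ln\frac1{m_0}\le\frac{L^2}2+3L\ln L+O(L).
\]
This contradicts the choice of $X$.
\end{proof}

Ratios near $1$ require sending most of the message before $T$. For this we use Algorithm 2.

\begin{lemma}\label{lem:alg2}
Algorithm 2 is feasible, and
\[
D\le(1-b)\,\tau\bigl(E_*-\tilde E(T)/2\bigr)\le(1-b)\,\tau(E_*/2),\qquad 1-b\le\sup_{0\le a\le T}\int_a^T(v-U).
\]
\end{lemma}
\begin{proof}
Put $\bar E=E-\tilde E/2$, which is nondecreasing and at least $E/2$. Where $u\le U_1$, we have $c(u)\le u\bar E$. Elsewhere, $c(u)\le P$. Also $\int_0^tP\le\tilde E(t)/2$. Thus at least $(1-b(t))\bar E(t)$ energy remains at each time $t\le T$. This proves feasibility and the bound on $D$. The bound on $1-b$ follows from \eqref{eq:queue} and $1-B(a^-)\le\int_a^Tv$.
\end{proof}

The next lemma is a slotted form of the structure of offline optima found in \cite{yang}.

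\begin{lemma}\label{lem:blocks}
Let $0\le a\le T$, $h>0$, $a_j=a+jh$ and $n=\max\{0,\lfloor(T-a)/h\rfloor-1\}$. There are powers $q_1,\dots,q_n\ge0$ with $\sum_jh\,r(q_j)\le1$ such that
\begin{equation}\label{eq:blocks}
\int_a^T(v-U)\le\min\{1,\Phi(E_*,2h)\}+\sum_{j=1}^n\int_{a_j}^{a_{j+1}}\bigl(r(q_j)-U\bigr),
\end{equation}
and each $j$ satisfies one of the following:

(i) $q_1=\dots=q_j\le E(a_j)/(jh)$;

(ii) $q_j\le\bigl(E(a_j)-E(a_i)\bigr)/(a_j-a_i)$ for some $1\le i<j$.
\end{lemma}
\begin{proof}
Maximize $\sum_jh\,r(q_j)$ subject to $h(q_1+\dots+q_j)\le E(a_j)$ for all $j\le n$. The averages of $c(v)$ over the slots $[a_{j-1},a_j]$ are feasible. By Jensen's inequality, the maximum is at least $\int_a^{a_n}v$.

If constraint $j<n$ is slack at the optimum, then $q_j=q_{j+1}$, since otherwise moving these two powers toward each other would increase the sum. For a given $j$, the last tight constraint $i<j$ therefore gives (ii). If there is none, (i) holds.

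Scale all $q_j$ down by a common factor until the sum equals $\int_a^{a_n}v\le1$. This preserves (i) and (ii). Since $T-a_n\le2h$, and $a_{n+1}\le T$ when $n\ge1$, we obtain \eqref{eq:blocks}.
\end{proof}

\begin{theorem}\label{th:near1}
There are absolute constants $C$ and $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$. Every $r$ with $\sup\eta=\alpha$ satisfies
\[
\rho^*(r)\le1+\alpha\bigl(\ln\ln(1/\alpha)+C\bigr),
\]
and $r(p)=p^\alpha$ satisfies $\rho^*(r)\ge1+\alpha\bigl(\ln\ln(1/\alpha)-C\bigr)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Run Algorithm 2 with $K=0$ and
\[
k(t,a)=\frac1{4\ln(1/\alpha)\,(t-a+\alpha a)}\quad\text{for }a<t\le a/\alpha,
\]
and $k=0$ otherwise. Its integral over $t$ is at most $1/2$. Apply Lemma~\ref{lem:blocks} with $h=\alpha T$, and let $t\in(a_j,a_{j+1})$.

In case (ii), each arrival time $a'\in(a_i,a_j]$ satisfies $a'\ge h\ge\alpha t$ and $t-a'+\alpha a'\le3(a_j-a_i)$. Thus $P(t)\ge q_j/M$, where $M=12\ln(1/\alpha)$. By \eqref{eq:scale}, $U(t)\ge(1-\alpha\ln M)r(q_j)$. These indices contribute at most $\alpha\ln M$ to \eqref{eq:blocks}.

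In case (i), put $s=r(q_1)$, which we may assume positive, and $x_j=jhs\le1$. Then $E(t)/2\ge x_jw(s)/2$, so \eqref{eq:scale} gives $U_1(t)\ge s(x_j/2)^{\alpha/\theta}$. These indices contribute at most
\[
\frac\alpha\theta\sum_jhs\ln\frac2{x_j}\le\frac\alpha\theta\int_0^1\ln\frac2x\,dx=O(\alpha).
\]
Finally, \eqref{eq:scale} gives $\tau(E_*/2)\le2^{\alpha/\theta}T_0$ and
\[
T_0\min\{1,\Phi(E_*,2h)\}\le T_0(2h/T_0)^\theta\le(2\alpha)^\theta T=O(\alpha T).
\]
By Lemma~\ref{lem:alg2}, $D\le\alpha T(\ln\ln(1/\alpha)+O(1))$.

\emph{Lower bound.} We average over a random input, as in Yao's principle \cite{yao}. Set
\[
g_0=\alpha^{1/2},\quad g_1=\alpha^{1/4},\quad \Lambda=1+\ln(g_1/g_0),\quad n=\lceil1/g_0\rceil,\quad P_*=2^n/g_0,\quad S=P_*^\alpha .
\]
Then $S=1+O(\alpha^{1/2})$. The message has size $B_0=(1+2g_1)S$ and is present at time $0$.

Let $X_0,X_1,\dots$ be independent gaps with $\Pr(X_i>x)=Q(x)$, where $Q(x)=\min\{1,g_0/x\}$ for $x<g_1$ and $Q(x)=0$ otherwise. They lie in $[g_0,g_1]$ and have mean $\mu=g_0\Lambda$. Let $N\le n$ be the first index for which $A=X_0+\dots+X_{N-1}\ge1$. For each $i<N$, energy $2^i$ arrives at the start of gap $i$. By time $A\le1+g_1$, no schedule can send more than $AS<B_0$.

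A reference schedule spends each arrival uniformly over its gap. Its power is at least $1$, so it sends $b_{\rm ref}\ge1$ by time $A$. It then completes at power $P_*$ in time $d=(B_0-b_{\rm ref})/S=O(g_1)$. A last arrival of size $P_*d$ at time $A$ pays for this. The total energy of the input is at most $P_*(g_0+d)\le P_*$.

Condition on the random choices of the algorithm and on the gaps before gap $i$, where $i<N$. Until the next arrival, the algorithm follows a fixed power curve $p(x)$, where $x$ is the time since the gap began. Since $X_i=g_1$ is possible, $\int_0^{g_1}p\le2^{i+1}$. On $[0,g_1)$, put $q(x)=2^iQ(x)/g_0\in[1,P_*]$, and let $I=\int Qq^\alpha\ge\mu$. In this gap, the reference schedule sends on average
\[
2^{i\alpha}\,\Ex X_i^\theta=\theta\int_0^{g_1} Q(x)(2^i/x)^\alpha dx\ge\theta I .
\]
The inequality $x^\alpha\le1+\alpha x$ gives $p^\alpha\le(q/\Lambda)^\alpha+\alpha S\Lambda p/q$. So the algorithm sends on average
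\[
\int_0^{g_1} Qp^\alpha\le\Lambda^{-\alpha}I+2\alpha S\mu .
\]
For small $\alpha$ we have $\theta\ge\Lambda^{-\alpha}$, and the difference is at least $\mu\alpha(\ln\Lambda-O(1))>0$.

The event $i<N$ is determined by the earlier gaps, and $\mu\Ex N=\Ex A\ge1$. Summing over $i$, the online data $b_{\rm on}$ at time $A$ satisfies
\[
\Ex[b_{\rm ref}-b_{\rm on}]\ge\alpha(\ln\Lambda-O(1)).
\]
After time $A$, use $p^\alpha\le S+\alpha Sp/P_*$ to get $B_0-b_{\rm on}\le S(\Ton-A)+\alpha S$. Hence
\[
\Ton-(A+d)\ge(b_{\rm ref}-b_{\rm on})/S-\alpha .
\]
A $\rho$-competitive algorithm has $\Ex\Ton\le\rho\,\Ex[A+d]$, and $A+d=1+O(\alpha^{1/4})$. Since $\ln\Lambda=\ln\ln(1/\alpha)+O(1)$, the lower bound follows.
\end{proof}

The Gaussian rate has $r'(0)<\infty$, so its optimal worst-case ratio is $2$ by Theorem~\ref{th:dich}. The second algorithm of \cite{rezaee} has ratio exactly $2$ whenever all energy and data arrive at time $0$, however high the rate. We now show that the guarantee $2$ is compatible with a ratio near $1$ on all high-rate inputs.

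\begin{theorem}\label{th:gauss}
Let $r(p)=\ln(1+p)$, with data measured in nats, and let $R=B_0/\Toff$.

(a) With parameters that do not depend on $R$, Algorithm 2 is $2$-competitive and satisfies, uniformly over inputs as $R\to\infty$,
\[
\frac{\Ton}{\Toff}\le1+\frac{\ln R}{4R}+O\Bigl(\frac{\ln\ln R}R\Bigr).
\]

(b) For each sufficiently large $R$, there is an input with this value of $R$ and the following property. Every online algorithm that completes almost surely on all feasible inputs has $\Ton/\Toff\ge1+\ln R/(4R)$ on it, almost surely.
\end{theorem}
\begin{proof}
(a) Take $k(t,a)=f(t-a)$, where $f(x)=1/(x\ln^2x)$ on $(0,e^{-2}]$ and $f=0$ afterwards. This function is nonincreasing and has integral $1/2$. Let $K$ be a sufficiently large absolute constant. The inequality $r(p)-r(p/M)\le\ln M$ for $M\ge1$ gives
\begin{align}
\Phi(E_*,t)&\le t/T_0+t\ln^+(T_0/t)\le t/T_0+T_0,\label{eq:g1}\\
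\tau(E_*/2)&\le T_0(1+2T_0)\qquad\text{if }T_0\le1/5.\label{eq:g2}
\end{align}
For \eqref{eq:g2}, note that $\Phi(E_*/2,T_0(1+2T_0))\ge(1+2T_0)(1-T_0\ln4)\ge1$.

We first prove $D\le T$. If $E_*\le K$, Lemma~\ref{lem:alg2} gives $D\le T_0$. If $E_*>K$, then $T_0\le\tau(K)$ is small. By \eqref{eq:g2}, we may assume that $T<T_0(1+2T_0)$. Then \eqref{eq:g1} shows that $v$ sends at least $1/3$ before $T/2$. Consequently $B(T/2)\ge1/3$, and
\[
\tfrac12E(T/2)\ge\tfrac T4\bigl(e^{2/(3T)}-1\bigr)\ge w\bigl(1/(2T)\bigr).
\]
So $U_1\ge1/(2T)$ on $[T/2,T]$, and \eqref{eq:queue} gives $b\ge1/4$. Hence $D\le\frac34T_0(1+2T_0)\le T$.

Now let $T=1/R\to0$. Then $E_*>2K$. Let $t_1\le T$ be the first time with $E(t_1)\ge2K$. We have
\begin{equation}\label{eq:early}
\int_0^{t_1}v\le t_1\ln(1+2K/t_1)\le t_1\ln R+O(T).
\end{equation}
From $t_1$ on, $\tilde E\ge E/2$, and $\tilde E$ has the same increments as $E$. For $a\ge t_1$, apply Lemma~\ref{lem:blocks} with $h=T^2$. For $t\in(a_j,a_{j+1})$, cases (i) and (ii) give, respectively,
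\[
P(t)\ge f(T)\frac{E(a_j)}2\ge\frac{jh\,q_j}{2T\ln^2R},\qquad P(t)\ge f\bigl(2(a_j-a_i)\bigr)(a_j-a_i)q_j\ge\frac{q_j}{8\ln^2R}.
\]
In both cases, $r(q_j)-U(t)\le\ln(8\ln^2R)+\ln(T/(jh))$. So the sum in \eqref{eq:blocks} is at most $O(T\ln\ln R)$. Also $T_0\Phi(E_*,2h)=O(T^2)$ by \eqref{eq:g1}. For $a<t_1$, split the integral at $t_1$ and use \eqref{eq:early}. Lemma~\ref{lem:alg2} and \eqref{eq:g2} now yield
\[
D\le(1+2T)\,T_0t_1\ln R+O(T^2\ln\ln R).
\]
By \eqref{eq:early} and \eqref{eq:g1},
\[
1-O(T\ln R)\le\Phi(E_*,T-t_1)\le(T-t_1)/T_0+T_0 .
\]
Thus $T_0t_1\le(1+O(T\ln R))\,t_1(T-t_1)\le(1+O(T\ln R))\,T^2/4$, which proves (a).

(b) Let $T=1/R$. All data and one unit of energy arrive at time $0$. Energy $x$ arrives at $T/2$, where $\Phi(1,T/2)+\Phi(x,T/2)=1$. For large $R$ we have $x\ge1$. By concavity, spending each arrival uniformly over its half of $[0,T]$ is optimal, so $\Toff=T$.

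The algorithm almost surely sends nothing before $T/2$. Otherwise, for some $\zeta>0$, it has $\int_0^{T/2}(c(u)-u)>\zeta$ with positive probability. Replace the second arrival by $\zeta$. The new input is feasible, since $w(0^+)=1$. On that event, however, completion requires more than $1+\zeta$ energy, which is a contradiction.

Therefore $\Ton\ge T/2+T_0$. Since $E_*=1+x\le2x$,
\[
\Phi(E_*,T/2)\le\Phi(x,T/2)+\tfrac T2\ln2\le1-\tfrac T2\ln R .
\]
As $\Phi(E_*,t)/t$ decreases in $t$, this implies $T_0\ge\frac T2(1+\frac T2\ln R)$. The claim follows.
\end{proof}

\section{Numerical Results and Concluding Remarks}
For moderate exponents, the simplest form of Algorithm 2 already has a ratio well below $2$.

\begin{proposition}
Let $r(p)=p^\alpha$ with $0<\alpha<1$, and let $\ep=1/\alpha-1$. If $\gamma>0$ satisfies $\int_0^1(\gamma+x^{1/\ep})^{-\ep}dx\le1$, then Algorithm 2 with $K=\infty$ is $(1+\gamma)$-competitive.
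\end{proposition}
\begin{proof}
Here $U=E^{1/\ep}$. Rearranging $v$ in nondecreasing order preserves \eqref{eq:feas}, so assume that $v$ is nondecreasing. Put $V(t)=\int_0^tc(v)$, and rescale so that $V(T)=1$. Then $T_0\le1$. Since $V\le E$ and $V\le v^\ep$, we have $V^{1/\ep}\le\min\{U,v\}$. Lemma~\ref{lem:alg2} thus gives $D\le1-\int_0^TV^{1/\ep}$. With $W=\gamma+V^{1/\ep}$, H\"older's inequality and the substitution $x=V(t)$ give
\[
1=\int_0^Tv\le\Bigl(\int_0^Tc(v)W^{-\ep}\Bigr)^\alpha\Bigl(\int_0^TW\Bigr)^\theta\le\Bigl(\int_0^TW\Bigr)^\theta .
\]
Hence $D\le\gamma T$.
\end{proof}

For $r(p)=\sqrt p$, the integral equals $\ln(1+1/\gamma)$, so $\rho^*\le e/(e-1)<1.582$. For $r(p)=p^{1/3}$, it equals $2\ln(1+1/\gamma)-2/(1+\gamma)$, so $\rho^*\le1.433$. The guarantee of \cite{rezaee} is $2$ in both cases.

In summary, the ratio $2$ is unavoidable when the elasticity tends to $1$ at either end of the power range, as it does whenever $r'(0)<\infty$. It can be beaten uniformly when the elasticity stays away from $1$. We obtained sharp first-order laws at both ends of the monomial family, and for the Gaussian channel at high rates. We have not determined $\rho^*$ exactly for a fixed exponent such as $\alpha=1/2$. Theorem~\ref{th:dich} also leaves open the rate functions whose elasticity has supremum $1$ but tends to $1$ at neither end.

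\end{document}
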